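# Exponentially Small Error Floors for Byzantine Distributed Learning Using Two Models and No Election

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $f$ of $n$ workers are Byzantine and that the honest gradients have variance $G^2$. Every learning algorithm that returns one model then has a worst-case excess loss of order at least $(f/n)G^2$. We show that almost all of this error is the price of agreeing on one model. Let the server return two models, and let each worker keep the one it prefers. For well-conditioned losses and a small Byzantine fraction, the expected excess over the best attack-free model falls to $e^{-\Theta(n/f)}G^2$. With $k$ models it falls to $e^{-\Theta(kn/f)}G^2$. The upper bound uses a polynomial-time randomized clustering rule, and the lower bound holds for all interactive protocols. Two models remove the error entirely for up to $\Theta(n/\log n)$ Byzantine workers. We also consider a server that returns an affine family of models. For $\mu$-strongly convex, $L$-smooth losses, dimension $\lceil \frac{L}{\mu}\frac{f}{n-f}\rceil$ removes the error for every $f<n$ and arbitrary heterogeneity. In large systems no smaller dimension does.

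## 1 Introduction

In Byzantine distributed learning, a server trains a model with $n$ workers, $f$ of which may send arbitrary messages. The usual defense replaces the average of the updates by a resilient aggregation rule.

Heterogeneous data limit every such defense, because an unusual honest worker looks like a faulty one. If the honest gradients have variance $G^2$ and the losses are $\mu$-strongly convex, an excess loss of $\Omega(\frac fn\frac{G^2}{\mu})$ is unavoidable (Karimireddy, He, and Jaggi 2022). Known rules attain this *error floor* (Allouah et al. 2023a,b), so better rules can improve only its constant.

Yi et al. (2024) obtained near-optimal rules from 1-center and 1-mean clustering with outliers. They also observed that two kinds of attack call for opposite corrections. Their two-phase framework therefore proposes two models and lets the workers elect one. Its theoretical guarantee was left open. A footnote sets aside the alternative in which each worker adopts its preferred model, since the system would then have a "split brain".

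An election ends with one model, so it cannot beat the floor. This paper analyzes the alternative. We keep the usual benchmark, the best single model for the honest workers, and ask how small a menu of models suffices to match it under attack.

**Related work.** The criterion that we extend is the $(f,\kappa)$-robustness of Allouah et al. (2023a), who proved $\kappa\ge f/(n-2f)$. Bareilles et al. (2026) study the best coefficients of specific rules. Allouah et al. (2023b) give tight floors and breakdown points under a more general heterogeneity condition. All these results concern one output model.

Personalization is a known defense (Li et al. 2021). Allouah et al. (2024) give every worker its own model and trade the floor against the amount of collaboration. Toso et al. (2026) remove the heterogeneity bias when the data are generated by a shared representation with personal heads. Letting workers choose among a few models is the basis of clustered federated learning (Mansour et al. 2020; Ghosh et al. 2020). We assume neither clusters nor a shared representation.

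List-decodable learning (Charikar, Steinhardt, and Valiant 2017) also returns several candidates, but requires one of them to serve the whole honest set. That paper gives each data point its own parameter inside a common ellipsoid of small trace, an idea that anticipates our Lemma 1 and Section 4. Diakonikolas et al. (2021) reduce list decoding to a subspace of dimension $O(n/(n-f))$. Both guarantees retain an error that grows with the honest spread. Choosing a lottery to satisfy all large coalitions at once is an idea from committee selection (Cheng et al. 2019).

**Main contributions.** Put $\Lambda=\frac{\mu(n-f)}{Lf}$.

1. When $\Lambda$ exceeds an absolute constant, a menu of $k\ge2$ models has floor $O(e^{-ck\Lambda})G^2/\mu$, for an absolute $c>0$. The result covers non-convex losses under the Polyak–Łojasiewicz inequality and extends to stochastic gradients (Theorems 1 and 2).
2. The exponent is optimal up to a constant factor, for all protocols (Theorem 3).
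3. For strongly convex losses, the least dimension of an affine menu with no floor is exactly $\lceil 1/\Lambda\rceil$ in large systems (Theorem 4). This holds for every condition number and every Byzantine fraction, including a majority.

**Outline.** Section 2 defines the problem and reduces it to aggregation. Section 3 treats finite menus, and Section 4 treats affine menus. The proofs are in the appendix.

## 2 Byzantine Resilient Learning with a Menu of Models

### 2.1 Problem Setup

Let $1\le f<n$ and $m=n-f$. The honest workers form an unknown set $\mathcal H$ of size $m$. Each has an $L$-smooth loss $\mathcal L_i:\mathbb R^d\to\mathbb R$. Write $\operatorname{avg}_S$ for the average over $i\in S$, and put
$$\mathcal L_{\mathcal H}=\operatorname{avg}_{\mathcal H}\mathcal L_i,\qquad \mathcal L^*=\min\mathcal L_{\mathcal H},\qquad \Delta_0=\mathcal L_{\mathcal H}(\theta_0)-\mathcal L^*,$$
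where $\theta_0$ is the initial model. We assume the Polyak–Łojasiewicz (PL) inequality $\|\nabla\mathcal L_{\mathcal H}\|^2\ge2\mu(\mathcal L_{\mathcal H}-\mathcal L^*)$, which follows from $\mu$-strong convexity. Let $\chi=L/\mu\ge1$, so that $\Lambda=m/(\chi f)$.

The server is honest. The Byzantine workers may collude, and they see everything except randomness that has not yet been drawn.

**Assumption 1 (Bounded heterogeneity).** For all $\theta$, $\operatorname{avg}_{\mathcal H}\|\nabla\mathcal L_i(\theta)-\nabla\mathcal L_{\mathcal H}(\theta)\|^2\le G^2$.

**Definition 1 (Regret).** The regret of a menu $C\subseteq\mathbb R^d$ is
$$\operatorname{Reg}(C)=\operatorname{avg}_{\mathcal H}\ \inf_{\theta\in C}\mathcal L_i(\theta)-\mathcal L^*.$$

For a single model this is the usual excess loss. For larger menus it can be negative. The *floor* of a protocol is the supremum over instances of $\limsup\mathbb E\operatorname{Reg}$ as the number of rounds grows, with exact gradients. A protocol has *no floor* if this is at most zero. A menu of $n$ models achieves that trivially, so the question is how small the menu can be.

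### 2.2 Resilient Learning Algorithm

For vectors $x_1,\dots,x_n$ and $S\subseteq[n]$, write
$$\bar x_S=\operatorname{avg}_S x_i,\qquad \operatorname{var}(S)=\operatorname{avg}_S\|x_i-\bar x_S\|^2,\qquad \operatorname{cost}(C,S)=\operatorname{avg}_S\min_{c\in C}\|x_i-c\|^2 .$$
A *menu rule* maps the vectors to a point $F$ and a random closed set $C\ni F$.

**Definition 2 ($(f,\kappa,a)$-robustness).** Let $\kappa\ge0$ and $a\ge1$. A menu rule is $(f,\kappa,a)$-robust if, for all inputs and all $S$ of size $m$,
$$\mathbb E\operatorname{cost}(C,S)+(a-1)\|F-\bar x_S\|^2\le(1+\kappa)\operatorname{var}(S).$$

For $C=\{F\}$ and $a=1$ this reads $\|F-\bar x_S\|^2\le\kappa\operatorname{var}(S)$, which is $(f,\kappa)$-robustness. The parameter $a$ provides slack for conditioning.

> **Algorithm 1: Gradient descent with menus.** Set $\gamma=1/(2L)$, $a=4\chi$ and $\rho=\frac{a-1}{a-2}$.
> 1. For $t=0,\dots,T-1$, broadcast $\theta_t$ and collect gradients $x_1,\dots,x_n$. Apply the menu rule to obtain $(F_t,C_t)$, and set $\theta_{t+1}=\theta_t-\gamma F_t$.
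> 2. Draw $t\in\{0,\dots,T-1\}$ with probability proportional to $\rho^t$. Return $\theta_t-\gamma C_t$.

**Assumption 2 (Noise).** Honest workers send $x_i=\nabla\mathcal L_i(\theta_t)+\xi_i$. Given the past, the $\xi_i$ are independent and centered, with $\mathbb E\|\xi_i\|^2\le\sigma^2$ and $\mathbb E\|\operatorname{avg}_{\mathcal H}\xi_i\xi_i^\top\|_{\rm op}\le\nu^2$.

One can always take $\nu=\sigma$. For isotropic Gaussian noise, $\nu^2=O(\sigma^2/m+\sigma^2/d)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that the rule is $(f,\kappa,4\chi)$-robust and that $C$ always spans a linear space of dimension at most $k$. Then Algorithm 1 satisfies*
$$\mathbb E\operatorname{Reg}\le\frac{\Delta_0}{e^{T/(4\chi)}-1}+\frac{2\sigma^2}{\mu m}+\frac{k\nu^2}{2L}+\frac{\kappa(G^2+\sigma^2)}{4L}.$$
*If $\kappa=0$, Assumption 1 is not needed.*

The proof assigns each worker a model according to its reported gradient. The bound therefore does not require workers to evaluate their losses exactly.

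## 3 A Framework for Aggregation with $k$ Centers

### 3.1 A Certificate Common to All Honest Sets

A second center helps the workers that lie far from $F$ in its direction. The server must choose that direction without knowing who is honest. The next lemma gives one matrix that describes useful directions for all possible honest sets. Write $\|y\|_P^2=y^\top Py$.

**Lemma 1.** *Let $1\le h<n$. For any $x_1,\dots,x_n$ there are a point $F$ and a matrix $0\preceq P\preceq I$ with $\operatorname{tr}P\le h/(n-h)$ such that*
$$\|\bar x_S-F\|^2\le\operatorname{avg}_S\|x_i-F\|_P^2\qquad\text{whenever }|S|\ge n-h. \tag{1}$$

**Lemma 2.** *For any $y_1,\dots,y_N$ there is $Y\succeq0$ of trace one such that $\|\sum_{i\in A}y_i\|^2\le N\sum_{i\in A}\|y_i\|_Y^2$ for all $A\subseteq[N]$.*

Both certificates come from convex saddle-point problems with semidefinite constraints of polynomial size. We count such a problem as a polynomial-time step and ignore numerical precision.

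### 3.2 An Efficient Algorithm

The server must also choose a distance along the direction. Algorithm 2 guesses it among $2K$ scales. It treats the outermost points separately, because their norms can be arbitrarily far apart.

> **Algorithm 2: Split.** Input: $x_1,\dots,x_n$ and integers $f,k,K$.
> 1. Apply Lemma 1 with $h=3f$ to obtain $F$ and $P$. Put $y_i=x_i-F$. Let $O$ consist of the $2f$ indices with the largest $\|y_i\|$.
> 2. Form the *core* group $J=[n]\setminus O$. Give it radius $R_J=\min_{i\in O}\|y_i\|$, weight $\pi_J=1/3$, and a trace-one matrix $Y_J\succeq\frac{n-3f}{3f}P$.
> 3. Form a group from each nonempty *shell* $J=\{i\in O:2^{K(\ell-1)}<\|y_i\|\le2^{K\ell}\}$, $\ell\in\mathbb Z$. Give it radius $R_J=2^{K\ell}$, weight $\pi_J=|J|/(6f)$, and the matrix $Y_J$ from Lemma 2 applied to $(y_i)_{i\in J}$.
> 4. Start with $C=\{F\}$ and add $k-1$ independent points, each drawn as follows.
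>    - With probability $\pi_J$, use group $J$. Diagonalize $Y_J=\sum_l\lambda_lu_lu_l^\top$ and put $v=\sum_l\pm\sqrt{\lambda_l}\,u_l$, with independent uniform signs. Draw $j$ uniformly from $[2K]$, and add $F+2^{-j}R_Jv$.
>    - With the remaining probability, which is at least $1/3$, add a uniformly random input $x_i$.
> 5. Return $(F,C)$.

### 3.3 Analysis of the Algorithm

**Theorem 2.** *Let $k\ge2$, $a\ge1$ and $m\ge800af$. With $K=\lfloor\frac{(k-1)m}{800af}\rfloor$, Split returns at most $k$ points and is $(f,\kappa,a)$-robust for*
$$\kappa=\max\Big\{0,\ a\,2^{1-K}-\frac1{6n}\Big\}.$$

Taking $a=4\chi$ and applying Theorem 1 gives the main upper bound.

**Corollary 1.** *Let $k\ge2$, $\Lambda\ge3200$ and $K=\lfloor(k-1)\Lambda/3200\rfloor$. With exact gradients and Assumption 1, Algorithm 1 with Split returns at most $k$ models, and*
$$\mathbb E\operatorname{Reg}\le\frac{\Delta_0}{e^{T/(4\chi)}-1}+2^{1-K}\,\frac{G^2}{\mu}.$$
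*If $2^K\ge48\chi n$, both the last term and Assumption 1 can be dropped.*

The next theorem applies to protocols with unlimited computation and interaction, including votes and loss evaluations.

**Theorem 3.** *Let $k\ge1$, $f\le n/2$ and $K=\lceil k(12+640\Lambda)\rceil$. Suppose $f\ge K32^K$ and $d\ge2^K$. For every randomized protocol returning at most $k$ models, there is an instance with $\mu$-strongly convex, $L$-smooth losses satisfying Assumption 1 on which*
$$\mathbb E\operatorname{Reg}\ge\frac{f}{32m}\,2^{-K}\,\frac{G^2}{\mu}.$$

**Remark 1.** Fix $f/n$, $\chi$ and $k\ge2$ with $\Lambda\ge3200$, and let $n$ and $d$ be large. Combine Corollary 1 and Theorem 3 with the single-model bound $O(\frac fn\frac{G^2}\mu)$ of Allouah et al. (2023b). The optimal floor is
$$\frac{G^2}{\mu}\exp\Big(-\Theta\Big(k\Lambda+\log\frac nf\Big)\Big).$$
For bounded $\chi$ this is $e^{-\Theta(kn/f)}G^2/\mu$. Some condition on $\Lambda$ is necessary. If $k$ and $\Lambda$ are bounded, Theorem 3 restores the floor $\Omega(\frac fn\frac{G^2}\mu)$.

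**Remark 2.** Fix $\chi$, and let $n$ and $d$ be large. By Corollary 1, two models have no floor when $f\le c_1n/\log n$. Theorem 3 applies once its $K$ is at most $\frac16\log_2f$, so two models have a positive floor when $c_2n/\log n\le f\le n/2$. Here $c_1,c_2>0$ depend only on $\chi$. Likewise, for a fixed small ratio $f/n$, removing the floor takes $\Theta(\log n)$ models.

**Remark 3.** Randomization is essential for two-point rules. Place $\lfloor f/2\rfloor$ inputs at each of $\pm1$ and the rest at $0$, with $f\le n/2$. An honest set of zeros forces $0\in C$. If the other point is deterministic, one sign gains nothing from it. The honest set consisting of that sign and zeros has cost $\epsilon=\lfloor f/2\rfloor/m$ and variance $\epsilon(1-\epsilon)$, so $\kappa\ge\epsilon$. Choosing the second point uniformly from $\pm1$ lowers the expected cost to $\epsilon/2$.

## 4 The Affine Menu Framework

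### 4.1 A Line of Models

The error in Theorem 2 comes from guessing a distance. It disappears if each worker chooses its own distance.

Let $f\le n/2$ and apply Lemma 1 with $h=f$. Choose a trace-one matrix $Y\succeq\frac mfP$, and draw a unit eigenvector $v$ with probability equal to its eigenvalue. For the line $C=F+\mathbb Rv$, inequality (1) gives
$$\mathbb E\operatorname{cost}(C,S)=\operatorname{var}(S)+\|F-\bar x_S\|^2-\operatorname{avg}_S\|x_i-F\|_Y^2\le\operatorname{var}(S)-\Big(\frac mf-1\Big)\|F-\bar x_S\|^2 .$$
This rule is $(f,0,m/f)$-robust. By Theorem 1, one personal scalar per worker removes the floor for PL losses whenever $\Lambda\ge4$.

### 4.2 The Optimal Dimension

For strongly convex losses we can remove every restriction on $\Lambda$. Algorithm 3 takes conditional-gradient steps (Frank and Wolfe 1956). It ends with unbiased spectral sampling, as used for gradient compression by Wang et al. (2018).

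> **Algorithm 3: Affine menu.** The server stores a quadratic function $q(x)=\|x-\theta_0\|^2$ and points $z_i=\theta_0$.
> 1. Repeat $T$ times:
>    - Ask worker $i$ for its gradient $g_i$ at $z_i$, and put $x_i=z_i-g_i/\mu$.
>    - Apply Lemma 1 with $h=f$ to obtain $F'$ and $P'$. Put $q'(x)=\|x-F'\|_{I-P'}^2$ and $z_i'=F'+P'(x_i-F')$.
>    - Set $q\leftarrow(1-\eta)q+\eta q'$ and $z_i\leftarrow(1-\eta)z_i+\eta z_i'$.
> 2. Let $F$ minimize $q$. Write the quadratic part of $q$ as $I-P$, and diagonalize $P=\sum_lp_lu_lu_l^\top$.
> 3. Lay half-open intervals of lengths $\pi_l=\min\{1,\chi p_l\}$ end to end. Draw $U$ uniformly from $[0,1)$, and let $J$ index the intervals that meet $U+\mathbb Z$.
> 4. Return $F+\operatorname{span}\{u_l:l\in J\}$.

**Theorem 4.** *Let each honest loss be $\mu$-strongly convex and $L$-smooth, let gradients be exact, and let $1\le f<n$.*

*(i) For $0<\eta\le1/(8\chi^2)$, Algorithm 3 returns an affine space of dimension at most $\lceil\chi f/m\rceil$, and*
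$$\mathbb E\operatorname{Reg}\le(1-\eta/2)^T\Delta_0+12\chi^2\eta\,\Gamma,\qquad\text{where }\Gamma=\mathcal L^*-\operatorname{avg}_{\mathcal H}\min\mathcal L_i .$$

*(ii) Fix $\chi$, the ratio $f/n$, and an integer $0\le j<\lceil\chi f/m\rceil$. There is $c>0$ such that, for all large $n$ and $d$, every protocol returning an affine space of dimension at most $j$ has floor at least $cG^2/\mu$ under Assumption 1.*

**Remark 4.** Part (i) does not use Assumption 1. With $\eta=2\log T/T$ and $T$ large, its bound is $O((\Delta_0+\chi^2\Gamma\log T)/T)$, so there is no floor. For example, let $\chi=50$ and let one worker in ten be Byzantine. Then six personal scalars suffice for a model of any size, and five do not suffice in general.

## 5 Conclusion and Future Work

A second model turns an error floor that is linear in $f/n$ into one that is exponentially small in $n/f$, provided the workers are not made to agree. We determined the exponent up to a constant for every menu size, and the exact dimension at which affine menus lose the floor.

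The guarantees concern the expected average honest loss, and individual workers may do worse. The constants for finite menus are large, and we have not tried to optimize them. It remains open to find the sharp constant in the exponent and to compute the certificates in nearly linear time.

## Organization of the Appendix

Appendix A proves Lemmas 1 and 2. Appendix B proves Theorem 2, and Appendix C proves Theorem 1. Appendices D and E prove Theorems 3 and 4. Throughout, $z_+=\max\{z,0\}$.

## A Proof of the Common Certificates

**Proof of Lemma 1.** Put $s=n-h$ and $D_{ij}=\|x_i-x_j\|^2$. Translate the inputs so that $x_1=0$. We define a game on two sets.

- $\mathcal Z$ consists of the positive semidefinite, entrywise nonnegative $n\times n$ matrices $Z$ with $Z\mathbf 1=s\operatorname{diag}(Z)$ and $\operatorname{tr}Z=s$. This is a one-cluster analogue of the relaxation of Peng and Wei (2007).
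- $\mathcal Q$ consists of the nonnegative functions $q(x)=x^\top(I-P)x-2b^\top x+\beta$ with $P\succeq0$, $\operatorname{tr}P\le h/s$ and $\beta\le\max D_{ij}$.

Nonnegativity of $q$ means that $\begin{pmatrix}I-P&-b\\-b^\top&\beta\end{pmatrix}\succeq0$. In particular $P\preceq I$, and both sets are compact and convex. The payoff
$$\Phi(q,Z)=\sum_iZ_{ii}\,q(x_i)-\frac1{2s}\langle Z,D\rangle$$
is affine in each argument. We claim that every $Z$ admits a $q$ with $\Phi(q,Z)=0$.

Put $w_i=Z_{ii}$ and discard the indices with $w_i=0$, whose rows vanish. Let $W=\operatorname{diag}(w)$, $F=\frac1s\sum_iw_ix_i$ and $y_i=x_i-F$. Let $B$ be the matrix with columns $\sqrt{w_i}\,y_i$.

The matrix $A_0=\frac1sW^{-1/2}ZW^{-1/2}$ is positive semidefinite and has trace at most $n/s$. It is similar to the stochastic matrix $W^{-1}Z/s$, so $A_0\preceq I$. The unit vector $u=(\sqrt{w_i/s})_i$ satisfies $A_0u=u$ and $Bu=0$. Hence $A=A_0-uu^\top$ satisfies $0\preceq A\preceq I$ and $\operatorname{tr}A\le h/s$. Expanding $D_{ij}=\|y_i-y_j\|^2$ gives
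$$\frac1{2s}\langle Z,D\rangle=\sum_iw_i\|y_i\|^2-\langle A_0,B^\top B\rangle=\sum_iw_i\|y_i\|^2-\langle A,B^\top B\rangle .$$
Take a thin singular value decomposition $B=U\Sigma V^\top$ and set $P=UV^\top AVU^\top$. Then $0\preceq P\preceq I$, $\operatorname{tr}P\le h/s$, and
$$\sum_iw_i\|y_i\|_P^2=\langle P,BB^\top\rangle=\langle A,B^\top B\rangle .$$
The function $q(x)=\|x-F\|^2_{I-P}$ lies in $\mathcal Q$, because $F$ is in the convex hull of the inputs. It has $\Phi(q,Z)=0$, which proves the claim.

By the minimax theorem, a single $q\in\mathcal Q$ satisfies $\Phi(q,Z)\le0$ for all $Z\in\mathcal Z$. Now let $P$ be the matrix of this $q$, and let $F$ minimize $q$. A nonnegative quadratic attains its minimum, and $q(x)\ge\|x-F\|_{I-P}^2$. For $|S|=s$, the choice $Z=\mathbf 1_S\mathbf 1_S^\top$ gives
$$\operatorname{avg}_S\|x_i-F\|_{I-P}^2\le\operatorname{var}(S). \tag{2}$$
This is (1), since $\operatorname{avg}_S\|x_i-F\|^2=\operatorname{var}(S)+\|\bar x_S-F\|^2$. For larger $S$, average (1) over the subsets of size $s$ and use convexity. ∎

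**Proof of Lemma 2.** Append $N+1$ zero vectors and apply Lemma 1 with $h=N$. The set of appended vectors gives $\|F\|^2\le\frac N{N+1}\|F\|^2$, so $F=0$. Choose a trace-one matrix $Y\succeq\frac{N+1}NP$. Apply (1) to $A$, padded with zeros to size $N+1$. ∎

## B Proof of the Robustness of Split

**Proof of Theorem 2.** Fix $S$ of size $m$. Put $e=\bar x_S-F$, $V=\sum_{i\in S}\|y_i\|^2$ and $B=K/(k-1)\ge1$. Define the expected gain of worker $i$ by
$$g_i=\mathbb E\Big[\|y_i\|^2-\min_{c\in C}\|x_i-c\|^2\Big].$$
The bracket is nonnegative because $F\in C$. With $\bar g=\operatorname{avg}_Sg_i$, we have $\mathbb E\operatorname{cost}(C,S)=\operatorname{var}(S)+\|e\|^2-\bar g$. It therefore suffices to prove
$$a\|e\|^2\le\bar g+\kappa\operatorname{var}(S). \tag{3}$$

*Step 1: the gain of one worker.* Let $i$ belong to group $J$, and put $t_i=\|y_i\|_{Y_J}^2\le R_J^2$. We show that
$$t_i\le\frac{11B}{\pi_J}\,g_i+16^{-K}R_J^2. \tag{4}$$
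We may assume $t_i>16^{-K}R_J^2$. Then some $j\in[2K]$ has $r=2^{-j}R_J\in[\sqrt{t_i}/2,\sqrt{t_i}]$.

One draw selects $(J,j)$ with probability $p=\pi_J/(2K)$, and $(k-1)p\le1/6$. Thus some draw selects it with probability at least
$$(k-1)p\Big(1-\frac{(k-1)p}2\Big)\ge\frac{11}{12}\cdot\frac{\pi_J}{2B}.$$
For the first such draw, $Z=\langle v,y_i\rangle$ is a Rademacher sum of variance $t_i$. Hence $\mathbb E|Z|\ge\sqrt{t_i/2}$ (Szarek 1976). Since $\|v\|=1$ and $Z$ is symmetric, the conditional gain is at least
$$\mathbb E(2rZ-r^2)_+\ge r\,\mathbb E|Z|-\frac{r^2}2\ge r\sqrt{\frac{t_i}2}-\frac{r^2}2\ge\frac{t_i}5 .$$
The last inequality holds at both endpoints of the range of $r$, and so throughout by concavity. Thus $g_i\ge11\pi_Jt_i/(120B)\ge\pi_Jt_i/(11B)$, proving (4).

*Step 2: the core.* Let $Y$ and $R$ be the matrix and radius of the core. Since $n\ge12f$, inequality (1) gives
$$\Big\|\sum_{i\in A}y_i\Big\|^2\le4f\sum_{i\in A}\|y_i\|_Y^2\qquad\text{whenever }|A|\ge n-3f. \tag{5}$$
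Taking $A=S$ yields $\|e\|^2\le\frac{4f}m\cdot\frac Vm$. As $V/m=\operatorname{var}(S)+\|e\|^2$ and $m\ge800f$, it follows that $V/m\le1.01\operatorname{var}(S)$.

At least $f$ members of $O$ belong to $S$, so $fR^2\le V$. Taking $A=S\setminus O$ in (5) and using (4),
$$\Big\|\sum_{i\in S\setminus O}y_i\Big\|^2\le132fB\sum_{i\in S\setminus O}g_i+4m\,16^{-K}V. \tag{6}$$

*Step 3: the shells.* For the shell $J$ with index $\ell$, let $s_\ell=\sum_{i\in S\cap J}y_i$. Its members satisfy $R_J\le2^K\|y_i\|$, and $|J|\le2f$. Lemma 2 and (4) give
$$\|s_\ell\|^2\le66fB\sum_{i\in S\cap J}g_i+2f\,4^{-K}\sum_{i\in S\cap J}\|y_i\|^2 .$$
Expand $\|\sum_\ell s_\ell\|^2$. Equal and adjacent shells contribute at most $3\sum_\ell\|s_\ell\|^2$. If $i'$ lies at least two shells below $i$, then $|\langle y_i,y_{i'}\rangle|\le2^{-K}\|y_i\|^2$. All such pairs together contribute at most $4f2^{-K}V$. Members of $O$ outside the shells have $y_i=0$. Therefore
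$$\Big\|\sum_{i\in S\cap O}y_i\Big\|^2\le198fB\sum_{i\in S\cap O}g_i+7f\,2^{-K}V. \tag{7}$$

*Step 4: conclusion.* Combine (6) and (7) using $\|u+u'\|^2\le2\|u\|^2+2\|u'\|^2$:
$$\|e\|^2\le\frac{400fB}m\,\bar g+\Big(8\cdot16^{-K}+\frac{14f}m2^{-K}\Big)\frac Vm\le\frac{\bar g}{2a}+2^{1-K}\operatorname{var}(S).$$
The last step uses $B\le m/(800af)$, $K\ge1$ and the bound on $V/m$.

Finally, the first draw equals $x_i$ with probability at least $1/(3n)$. Hence $g_i\ge\|y_i\|^2/(3n)$, and $\bar g/2\ge\operatorname{var}(S)/(6n)$. Together with the preceding display, this gives (3). ∎

## C Proof of Convergence

**Proof of Theorem 1.** Definition 2 gives $(a-1)\|F_t-\bar x_{\mathcal H}\|^2\le(1+\kappa)\operatorname{var}(\mathcal H)$. By smoothness and induction, the iterates have finite second moments. Put
$$\Delta_t=\mathbb E\mathcal L_{\mathcal H}(\theta_t)-\mathcal L^*,\qquad r_t=\mathbb E\operatorname{Reg}(\theta_t-\gamma C_t),\qquad\varepsilon_t=\tfrac\gamma2\,\mathbb E\|F_t-\bar x_{\mathcal H}\|^2 .$$
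For any vector $v_i$, smoothness and $\gamma L=1/2$ give
$$\mathcal L_i(\theta_t-\gamma v_i)\le\mathcal L_i(\theta_t)+\frac\gamma2\big(\|x_i-v_i\|^2-\|x_i\|^2\big)+\gamma\Big(\langle\xi_i,v_i\rangle-\frac14\|v_i\|^2\Big). \tag{8}$$
We use the identity $\operatorname{avg}_{\mathcal H}\|x_i\|^2=\operatorname{var}(\mathcal H)+\|\bar x_{\mathcal H}\|^2$. The PL inequality gives $\mathbb E\|\bar x_{\mathcal H}\|^2\ge2\mu\Delta_t$, and $\gamma\mu=2/a$.

First take $v_i=F_t$ for all $i$. The last bracket in (8) averages to at most $\|\operatorname{avg}_{\mathcal H}\xi_i\|^2$. Hence
$$\Delta_{t+1}\le(1-2/a)\Delta_t+\varepsilon_t+\gamma\sigma^2/m. \tag{9}$$

Next let $v_i$ be a point of $C_t$ nearest to $x_i$, and let $\Pi$ project onto the span of $C_t$. The last bracket in (8) is at most $\|\Pi\xi_i\|^2$, whose average is at most $k\|\operatorname{avg}_{\mathcal H}\xi_i\xi_i^\top\|_{\rm op}$. Definition 2 and $\mathbb E\operatorname{var}(\mathcal H)\le G^2+\sigma^2$ give
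$$r_t\le(1-2/a)\Delta_t-(a-1)\varepsilon_t+\gamma k\nu^2+\tfrac\gamma2\kappa(G^2+\sigma^2). \tag{10}$$
This is the only use of Assumption 1, and it is unnecessary when $\kappa=0$.

Adding $a-1$ times (9) to (10) cancels the aggregation error:
$$r_t\le(a-2)(\Delta_t-\rho\Delta_{t+1})+\frac{2\sigma^2}{\mu m}+\frac{k\nu^2}{2L}+\frac{\kappa(G^2+\sigma^2)}{4L}.$$
Average with weights $\rho^t$, whose sum is $(a-2)(\rho^T-1)$. The first term telescopes to at most $\Delta_0/(\rho^T-1)$, and $\rho\ge e^{1/a}$. ∎

## D Proof of the Lower Bound for $k$ Models

Both of our lower bounds use losses of the form
$$\mathcal L_i(\theta)=\varphi(\theta)-\langle x_i,\theta\rangle,\qquad\varphi(\theta)=\frac\mu2\|\theta\|^2+\frac{L-\mu}2\operatorname{dist}(\theta,\mathcal B)^2, \tag{11}$$
where $\mathcal B$ is compact, convex and contains $0$. These losses are $\mu$-strongly convex and $L$-smooth. They satisfy Assumption 1 whenever $G^2\ge\operatorname{avg}_{\mathcal H}\|x_i\|^2$. Scaling the $x_i$ and $\mathcal B$ together scales $G^2$ and the regret equally, so it suffices to treat one value of $G$.

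Write $\theta=b+c$, with $b$ the projection of $\theta$ onto $\mathcal B$. Since $\|\theta\|\ge\|c\|$,
$$\varphi(\theta)\ge\tfrac L2\|c\|^2 . \tag{12}$$

All $n$ workers will follow the protocol with their assigned losses. The law of the output then does not depend on which workers are honest. It therefore suffices to bound the regret of each fixed menu, averaged over a random honest set.

**Proof of Theorem 3.** We build $K$ levels that contribute equally to the honest mean. One model will gain only a constant number of levels' worth of loss.

*Step 1: the instance.* Let $M=2^K$ and $N=M^5\lfloor f/(KM^5)\rfloor$, so that $f/2\le KN\le f$. The levels are indexed by $p\in\{2^{-1},\dots,2^{-K}\}$.

At level $p$, let $X\in\mathbb R^M$ have 5-wise independent coordinates. Each takes the values $1/p$ and $-1/p$ with probability $p$ apiece, and is otherwise zero. Such a vector can be realized on $M^5$ equally likely outcomes. To do so, evaluate a uniform polynomial of degree at most four at all points of $\mathbb F_M$, and map $pM$ field elements to each nonzero value.

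Assign these outcomes, with equal multiplicities, to $N$ workers at each level. The remaining workers, at least $m$ in number, receive $x_i=0$. Let $\mathcal B$ be the $\ell_1$ ball of radius $R=KN/(m\mu)\ge f/(2m\mu)$.

Draw a coordinate $s\in[M]$ and a sign $\tau$ uniformly. Let $A=\{i:\tau x_{is}>0\}$. It contains $Np$ workers from level $p$, so $|A|\le N\le m$. Form $\mathcal H$ by padding $A$ with workers whose vector is zero.

Pairwise independence gives $\sum_{i\in A}x_i=\tau KNe_s$. Evaluating the loss at $\tau Re_s$ shows that
$$m\mathcal L^*\le-RKN/2. \tag{13}$$
Moreover, $\sum_{i\in A}\|x_i\|^2\le N\sum_p(1/p+2M)\le4NMK$. We take $G^2=4NMK/m$.

Let $\tilde X$ be the vector of a uniform member of $A$ at level $p$. Given $(s,\tau)$, its coordinate $s$ equals $\tau/p$. Its other coordinates are 4-wise independent with their original marginals. For every function $\phi$,
$$\mathbb E\sum_{i\in A}\phi(x_i)=N\sum_pp\,\mathbb E\phi(\tilde X).$$

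*Step 2: a bound independent of the number of levels.* We claim that, for every unit vector $v$ and every $r>0$,
$$\sum_pp\,\mathbb E\big[r(|\langle\tilde X,v\rangle|-r)_+\big]\le40. \tag{14}$$
Split $\langle\tilde X,v\rangle=Z_0+Z_1+Z_2$. Here $Z_0=\tau v_s/p$. The term $Z_1$ collects the coordinates $j\ne s$ with $|v_j|>rp$, and $Z_2$ collects the rest. With $\psi(z)=r(|z|-r/2)_+$, we have
$$r(|Z_0+Z_1+Z_2|-r)_+\le\psi(Z_0)+r|Z_1|+\psi(Z_2),\qquad\psi(z)\le\min\{z^2/2,\ r|z|,\ z^4/r^2\}.$$
Each sum over $p$ below is geometric. For $Z_0$,
$$\sum_pp\,\mathbb E\psi(Z_0)\le\sum_p\frac1{2Mp}\le1.$$
For $Z_1$, the identity $\mathbb E|X_j|=2$ gives
$$\sum_ppr\,\mathbb E|Z_1|\le2\sum_j|v_j|\sum_{p:\,rp<|v_j|}rp\le4.$$
For $Z_2$, 4-wise independence gives
$$\mathbb EZ_2^2\le\frac2p,\qquad\mathbb EZ_2^4\le\frac{12}{p^2}+\frac2{p^3}\sum_{j:\,|v_j|\le rp}v_j^4 .$$
Use $\psi(z)\le r|z|$ when $pr^2\le1$, and $\psi(z)\le z^4/r^2$ otherwise. Then
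$$\sum_pp\,\mathbb E\psi(Z_2)\le\sum_{pr^2\le1}\sqrt{2pr^2}+\sum_{pr^2>1}\frac{12}{pr^2}+\sum_j\sum_{p:\,rp\ge|v_j|}\frac{2v_j^4}{(rp)^2}\le5+24+3 .$$
The total is at most $37$, proving (14).

*Step 3: the gain from one model.* Fix $\theta=b+c$ and write $c=(2r/L)v$ with $\|v\|=1$ and $r\ge0$. By (12),
$$(-\mathcal L_i(\theta))_+\le|\langle x_i,b\rangle|+\frac2L\,r(|\langle x_i,v\rangle|-r)_+ .$$
Every coordinate satisfies $\sum_pp\,\mathbb E|\tilde X_j|\le\sum_p(1/M+2p)\le3$, and $\|b\|_1\le R$. Using (14) and $1/L\le2\Lambda R$,
$$\mathbb E\sum_{i\in A}(-\mathcal L_i(\theta))_+\le N(3R+80/L)\le NR(3+160\Lambda).$$

*Step 4: conclusion.* Workers with $x_i=0$ have nonnegative loss. For the others, $\min_{\theta\in C}\mathcal L_i(\theta)\ge-\sum_{\theta\in C}(-\mathcal L_i(\theta))_+$. By (13) and the choice of $K$, every menu of at most $k$ models satisfies
$$m\,\mathbb E\operatorname{Reg}\ge NR\big(K/2-k(3+160\Lambda)\big)\ge NRK/4 .$$
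Thus $\mathbb E\operatorname{Reg}\ge RG^2/(16M)\ge fG^2/(32m\mu M)$. ∎

## E Proof of the Optimal Dimension

**Proof of Theorem 4(i).** Subtract constants so that $\min\mathcal L_i=0$ for each honest worker. Then $\Gamma=\mathcal L^*$. Define
$$\omega(q,z)=\sup_x\big[q(x)-\|x-z\|^2\big],\qquad\Psi_i=\mathcal L_i(z_i)+\frac\mu2\omega(q,z_i),\qquad\Psi=\operatorname{avg}_{\mathcal H}\Psi_i .$$
We have $\omega(q,z)\ge q(z)\ge0$. Initially $\omega=0$, so $\Psi-\Gamma=\Delta_0$.

*Step 1: one round.* Put $\ell_i=\mathcal L_i(z_i)-\|g_i\|^2/(2\mu)$. Strong convexity gives, for every $\theta$,
$$\ell_i+\frac\mu2\|\theta-x_i\|^2=\mathcal L_i(z_i)+\langle g_i,\theta-z_i\rangle+\frac\mu2\|\theta-z_i\|^2\le\mathcal L_i(\theta). \tag{15}$$
By (2), $\operatorname{avg}_{\mathcal H}q'(x_i)\le\operatorname{avg}_{\mathcal H}\|x_i-\theta\|^2$ for every $\theta$. Taking the minimizer of $\mathcal L_{\mathcal H}$ gives
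$$\operatorname{avg}_{\mathcal H}\big[\ell_i+\tfrac\mu2q'(x_i)\big]\le\Gamma. \tag{16}$$
This holds whatever the Byzantine workers report.

The function $x\mapsto q'(x)-\|x-z_i'\|^2$ is concave, and its gradient vanishes at $x_i$. Hence
$$\omega(q',z_i')=q'(x_i)-\|x_i-z_i'\|^2\ge0. \tag{17}$$
Mark updated quantities by $+$. Expanding the square in the definition of $\omega$ gives
$$\omega(q^+,z_i^+)\le(1-\eta)\omega(q,z_i)+\eta\,\omega(q',z_i')+\eta\|z_i'-z_i\|^2 .$$
Combine this with smoothness, the equality in (15) at $\theta=z_i'$, and (17):
$$\Psi_i^+\le(1-\eta)\Psi_i+\eta\big[\ell_i+\tfrac\mu2q'(x_i)\big]+\tfrac L2\eta^2\|z_i'-z_i\|^2 .$$

To bound the last term, note that $\|g_i\|^2\le2L\mathcal L_i(z_i)\le2L\Psi_i$. Thus $\operatorname{avg}_{\mathcal H}\frac\mu2\|x_i-z_i\|^2\le\chi\Psi$. By (16) and (17),
$$\operatorname{avg}_{\mathcal H}\tfrac\mu2\|x_i-z_i'\|^2\le\Gamma-\operatorname{avg}_{\mathcal H}\ell_i\le\Gamma+\chi\Psi.$$
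Therefore $\operatorname{avg}_{\mathcal H}\frac L2\|z_i'-z_i\|^2\le2\chi\Gamma+4\chi^2\Psi$. Using (16) again,
$$\Psi^+-\Gamma\le(1-\eta+4\chi^2\eta^2)(\Psi-\Gamma)+6\chi^2\eta^2\Gamma\le(1-\eta/2)(\Psi-\Gamma)_++6\chi^2\eta^2\Gamma .$$
After $T$ rounds, $\Psi-\Gamma\le(1-\eta/2)^T\Delta_0+12\chi^2\eta\Gamma$.

*Step 2: rounding.* The final $q$ is a convex combination of the initial quadratic and the functions $q'$. Hence $0\preceq P\preceq I$, $\operatorname{tr}P\le f/m$, and $q(x)\ge\|x-F\|^2_{I-P}$. The sampling includes index $l$ with probability $\pi_l$, and $|J|\le\lceil\sum_l\pi_l\rceil\le\lceil\chi f/m\rceil$.

Fix an honest worker and write $z_i-F=\sum_l\alpha_lu_l$. Maximizing coordinate by coordinate,
$$\omega(q,z_i)\ge\sum_l\sup_y\big[(1-p_l)y^2-(y-\alpha_l)^2\big]=\sum_l\alpha_l^2(1/p_l-1).$$
Finiteness of $\omega$ forces $\alpha_l=0$ whenever $p_l=0$, and we omit those indices.

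The point $\hat z_i=F+\sum_{l\in J}(\alpha_l/\pi_l)u_l$ belongs to the menu and has mean $z_i$. Since $\chi\ge1$,
$$\mathbb E\|\hat z_i-z_i\|^2=\sum_l\alpha_l^2(1/\pi_l-1)\le\omega(q,z_i)/\chi .$$
Smoothness gives $\mathbb E\mathcal L_i(\hat z_i)\le\Psi_i$. Hence $\mathbb E\operatorname{Reg}\le\Psi-\Gamma$. ∎

**Proof of Theorem 4(ii).** Let $M\ge f/m$ be an integer chosen below, and put $N=\lfloor f/M\rfloor\le m$. For each $s\in[M]$, give a group of $N$ workers the vector $v_s=e_s-\mathbf 1/M\in\mathbb R^M$. Give zero to the others. Then $\sum_sv_s=0$ and $\sum_sv_sv_s^\top\preceq I$.

Use the losses (11), with $\mathcal B$ the Euclidean ball of radius $R=N/(m\mu)$. Let $\mathcal H$ be a uniformly random group $s$, padded with zeros. We may take $G^2=N/m$. Evaluating the loss at $Rv_s$ gives $m\mathcal L^*\le-NR(1-1/M)/2$.

Fix an affine space $F+V$ with $\dim V\le j$ and $F\perp V$. Let $\Pi$ project onto $V$. Each point $\theta=b+c$ of this space equals $F+\Pi\theta$. By (12),
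$$\langle v_s,\theta\rangle-\varphi(\theta)\le\langle v_s,F\rangle+\langle\Pi v_s,b+c\rangle-\frac L2\|c\|^2\le\langle v_s,F\rangle+R\|\Pi v_s\|+\frac{\|\Pi v_s\|^2}{2L}.$$
Over the random $s$, the first term has mean zero, and $\mathbb E\|\Pi v_s\|^2\le j/M$. Workers with vector zero have nonnegative loss. Consequently,
$$\mathbb E\operatorname{Reg}\ge\frac{N}{2m}\cdot\frac{G^2}\mu\Big(1-\frac1M-2\sqrt{\frac jM}-\frac{jm}{\chi MN}\Big).$$
Since $j$ is an integer below $\lceil\chi f/m\rceil$, we have $jm/(\chi f)<1$. Choose $M$ so large that $1/M+2\sqrt{j/M}<1-jm/(\chi f)$. As $n\to\infty$ with $f/n$ fixed, $MN/f\to1$. Both $N/m$ and the bracket then tend to positive constants, which proves the claim for all $d\ge M$. ∎
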